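# MAKING AN EQUILIBRIUM THE ONLY SOLUTION OF THE NONLINEAR COMPLEMENTARITY PROBLEM ON $S^n\times R^m_+$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adding $m$ activities to an exchange economy gives a nonlinear complementarity problem on $S^n\times R^m_+$. We ask when a regular interior equilibrium of the exchange economy can be made the only solution by activities that make a loss at its prices at every scale. If the coefficients may depend on the activity levels, this is possible exactly when the index is $+1$, and $m=O(n)$ suffices. For linear activities we study the number needed in the worst economy with a given Jacobian. It is $n+1$ or infinite, except for nonsymmetric positive semidefinite Jacobians of index $+1$. For these it depends on an angle $\theta$ which measures the asymmetry: it is $\lfloor\pi/\theta\rfloor+1$ for three goods and $\pi/\theta+O(\theta^{-3/4})$ for any fixed number of goods. The lower bound $\pi/\theta$ persists under increasing returns.

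## 1. Introduction

The equilibria of an exchange economy with $n+1$ goods solve a complementarity problem on the unit simplex $S^n$. With $m$ production activities the problem moves to $S^n\times R^m_+$. Dirven and Talman (1987) gave a simplicial algorithm for linear activities. Hofkes (1988) triangulated the whole product, so that returns to scale may vary, and proved convergence when all activities make a loss at large levels. If there are several solutions, the one found depends on the starting point.

Here we treat the factor $R^m_+$ as something to be chosen. Fix an equilibrium $p^*$ of the exchange economy. Activities that are unprofitable at $p^*$ leave it in place, but they may destroy other equilibria and create new ones. Can they be chosen so that nothing else remains, and the algorithm approximates $p^*$ wherever it starts? How many are needed, and does it matter whether they are linear?

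The index theorems of Dierker (1972) and Kehoe (1980) give a necessary condition: a unique regular equilibrium has index $+1$. An argument of Scarf, reported in Kehoe (1985), ties uniqueness for *every* linear technology to the weak axiom of revealed preference. Our question concerns *some* technology. Its closest relative is the Hofbauer–Myerson conjecture that a regular Nash equilibrium has index $+1$ exactly when it can be made unique by adding inferior replies. This was proved by von Schemde and von Stengel (2008) for bimatrix games and by Govindan, Laraki and Pahl (2023) for all finite games. In a game, the payoff of a new strategy and its effect on the opponents can be chosen independently. For an activity, Walras' law forces one vector to determine both its profit and its effect on the markets.

This restriction changes the answer. For regular interior equilibria we show that index $+1$ is not sufficient with linear activities. Where they do suffice, their number is unbounded already for three goods. We determine the worst-case number for each Jacobian, exactly or up to a lower order term in fixed dimension. The obstruction that makes it unbounded also applies to increasing returns. On the other hand, $O(n)$ activities suffice for every such equilibrium of index $+1$ if up to $n/2$ of them may have coefficients that are affine in the activity level.

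Three known ideas enter the proofs. They are the triangularization by congruence in Ballantine (1968), the relation between numerical range and cyclic monotonicity in Asplund (1970), and the use of reflections to obtain round polygons as projections in Ben-Tal and Nemirovski (2001) and Kaibel and Pashkovich (2011). We prove the versions that we need.

Section 2 states the problem. Section 3 reduces it to a question on polytopes and gives the constructions. Section 4 contains the three theorems.

## 2. The problem

Let $d:S^n\to R^{n+1}$ be continuous with $p\cdot d(p)=0$ for all $p$. An *activity* is a continuous function $a:R_+\to R^{n+1}$, whose net output at level $t$ is $t\,a(t)$. It is *linear* if $a$ is constant. It has *nondecreasing returns* if every component of $a$ is nondecreasing. Activities $a^1,\dots,a^m$ define $v=(z,x)$ on $S^n\times R^m_+$ by

$$z(p,y)=d(p)-\sum_j y_j\,a^j(y_j),\qquad x_j(p,y)=p\cdot a^j(y_j).$$

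Walras' law $p\cdot z+y\cdot x=0$ holds. As in Hofkes (1988), a *solution* is a point with $v(p,y)\le0$. At a solution $p_kz_k=0$ and $y_jx_j=0$ for all $k$ and $j$.

Let $p^*$ be an interior point of $S^n$ with $d(p^*)=0$. We use the coordinates

$$p(u)=p^*+\Big(u_1,\dots,u_n,-\sum_k u_k\Big),\qquad U=\{u\in R^n\mid p(u)\in S^n\}.$$

For $a\in R^{n+1}$ put $\bar a=(a_1-a_{n+1},\dots,a_n-a_{n+1})$. Then $p(u)\cdot a=p^*\cdot a+u\cdot\bar a$, and every affine function of $u$ is of this form for exactly one $a$.

Let $f(u)=\overline{d(p(u))}$. Every continuous $f:U\to R^n$ with $f(0)=0$ arises in this way, from $d=(f,0)-(p\cdot(f,0))e$, where $e$ is the vector of ones. We assume throughout that $p^*$ is *regular*: $f$ is differentiable at $0$ and the *Jacobian* $J=Df(0)$ is nonsingular. The *index* of $p^*$ is the sign of $\det(-J)$.

Write $N_P(u)$ for the outward normal cone of a convex set $P$ at $u$. We have

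$$x\le0,\quad y\cdot x=0,\quad \bar z\in N_U(u)\quad\Longrightarrow\quad (p(u),y)\text{ is a solution}.\tag{2.1}$$

Indeed, $p(u)$ then maximizes $p\cdot z$ over $S^n$ for this fixed vector $z$, and the maximum is zero by Walras' law.

**Definition 2.1**

An activity is *idle* if $\sup_{t\ge0}p^*\cdot a(t)<0$. A finite family of activities *sustains* $p^*$ if they are all idle and $(p^*,0)$ is the only solution. The number $\mu(J)$ is the least $m$ such that, for every $d$ with Jacobian $J$ at $p^*$, at most $m$ linear activities sustain $p^*$. If there is no such $m$, then $\mu(J)=\infty$.

Let $J_s$ and $J_a$ be the symmetric and the skew-symmetric part of $J$.

**Definition 2.2**

If $J_s$ is positive semidefinite, the *angle* $\theta=\theta(J)$ is the least number in $[0,\pi/2]$ such that every nonzero value $w^*Jw$, $w\in\mathbb C^n$, has argument in $[-\theta,\theta]$.

The angle is invariant under a congruence $J\mapsto T^{\top}JT$, and it is zero exactly when $J$ is symmetric.

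The *convergence assumption* of Hofkes (1988) requires each $x_j$ to stay below a negative constant once $y_j$ exceeds some $y_j^{\max}$. It can be met at no cost.

**Lemma 2.3**

Idle activities can be changed at large levels so that they remain idle, the solutions remain the same, and the convergence assumption holds.

**Proof**

Let $p^*\cdot a^j(t)\le-\psi<0$ for all $j$ and $t$. At a solution,
$$0\ge p^*\cdot z\ge p^*\cdot d(p)+\psi\sum_jy_j.$$
So $\sum_jy_j<Y$ for a constant $Y$ depending only on $d$, $p^*$ and $\psi$. Let the new $a^j(t)$ move linearly from $a^j(Y)$ to $-\psi e$ on $[Y,Y+1]$ and stay there. The same bound holds for the new problem, so the solutions are the same. Moreover $x_j=-\psi$ for $y_j\ge Y+1$. □

The next lemma is the usual index argument.

**Lemma 2.4**

If some family of activities sustains $p^*$, then $p^*$ has index $+1$.

**Proof**

Apply lemma 2.3. Let $F=(\bar z,x)$ on $X=U\times[0,Y+2]^m$, let $\operatorname{pr}$ be the nearest point map onto $X$, and put
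$$\Phi(w)=w-\operatorname{pr}\big(w+F(\operatorname{pr}w)\big).$$
Since $\Phi$ differs from the identity by a bounded map, it has degree one on a large ball.

Its zeros are the points $w=(u,y)\in X$ with $F(w)\in N_X(w)$. At such a point $y_j<Y+2$, because $x_j<0$ on the upper face. By (2.1) it is a solution, so $w=0$.

Near $0$ we have $x<0$, and hence $\Phi(u,y)=\big(-f(u)+\sum_jy_j^+\bar a^j(y_j^+),\,y\big)$. The linear homotopy to $(-Ju,y)$ has no zero on a small sphere around $0$. Therefore $\det(-J)>0$. □

## 3. Isolating polytopes

In this section $J$ is nonsingular and every polytope contains $0$ in its interior.

**Definition 3.1**

A *system* consists of a polytope $P=\{u\mid b^j\cdot u\le1,\ j=1,\dots,k\}$ and $l\ge0$ *profit functions* $\kappa(u,t)=\kappa^0(u)-t\kappa^1(u)$. Here $\kappa^0$ and $\kappa^1$ are affine, $\kappa^0(0)<0$, and $\kappa^1>0$ on $P$. For each of them put $t(u)=\max(0,\kappa^0(u)/\kappa^1(u))$, and let
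$$g(u)=\sum t(u)\,(\nabla_u\kappa)(u,t(u)),$$
the sum running over the profit functions. The system *isolates* $J$ if $u=0$ is the only point of $P$ with
$$Ju-g(u)\in N_P(u).$$
When $l=0$ we say that $P$ isolates $J$.

The function $g$ is continuous and vanishes near $0$. The substitution $u=Tu'$ turns a system that isolates $J$ into one that isolates $T^\top JT$.

**Lemma 3.2**

Let a system isolate $J$. Then there is an $\varepsilon>0$ such that $u\in P$, $|F-Ju|\le\varepsilon|u|$ and $F-g(u)\in N_P(u)$ imply $u=0$. In particular, the system isolates all matrices near $J$.

**Proof**

Otherwise take counterexamples $u\neq0$ with $\varepsilon\to0$. The graph of $N_P$ is closed, so their only limit point is $0$. Eventually $g(u)=0$ and $N_P(u)=\{0\}$. Then $F=0$ and $|Ju|\le\varepsilon|u|$, which is impossible for small $\varepsilon$. □

For lower bounds we use the economy
$$f_0(u)=\chi(u)Ju,\qquad \chi(u)=\max(0,1-|u|^2/r^2),\tag{3.1}$$
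where $r>0$ is so small that $U$ contains the closed ball of radius $r$.

**Lemma 3.3**

(i) Let a system with $k$ inequalities and $l$ profit functions isolate $J$. Then, for every $d$ with Jacobian $J$, $p^*$ is sustained by $k$ linear activities and $l$ activities that are affine in $t$.

(ii) $\mu(J)$ is the least number of facets of a polytope that isolates $J$.

(iii) The economy $f(u)=Ju$ needs at least $\mu(J)-n-1$ linear activities.

**Proof**

(i) For small $\delta>0$ define the activities by $p(u)\cdot a^j=b^j\cdot u-\delta$ and by $p(u)\cdot a(t)=\delta\kappa(u/\delta,t/\delta)$. They are idle.

Let $(p(\delta u),y)$ be a solution. The linear activities force $u\in P$, so the price is interior and $z=0$. By complementarity the other activities run at the levels $\delta t(u)$, and a linear activity is used only if $b^j\cdot u=1$. Hence $\bar z=0$ gives
$$f(\delta u)/\delta-g(u)\in N_P(u).$$
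For small $\delta$, lemma 3.2 gives $u=0$, and then $y=0$.

(ii), (iii) Let $m$ linear activities sustain $p^*$ and put $P=\{u\in R^n\mid p(u)\cdot a^j\le0\text{ for all }j\}$. Suppose that $u\in P\cap U$ and
$$f(u)\in N_{P\cap U}(u)=N_P(u)+N_U(u).$$
The first summand is a nonnegative combination of the $\bar a^j$ with zero profit, so (2.1) produces a solution. Hence $u=0$.

For $f(u)=Ju$ this says that $P\cap U$, which has at most $m+n+1$ facets, isolates $J$. For $f=f_0$ it shows that $P$ misses the sphere $|u|=r$. Then $P$ lies in the open ball, where $\chi>0$, so $P$ itself is a polytope that isolates $J$. Together with (i) this proves both claims. □

The next lemma combines a section and a projection of one polytope, so that the same facets serve twice.

**Lemma 3.4**

Let $J=\begin{pmatrix}A&C\\0&D\end{pmatrix}$. Let $Q$ be a polytope whose section $Q'=\{u\mid(u,0)\in Q\}$ isolates $A$, and whose projection $Q''$ on the second factor isolates $D$. Then $\{(u,\lambda w)\mid(u,w)\in Q\}$ isolates $J$ for all large $\lambda$.

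**Proof**

If not, there are $\lambda\to\infty$ and boundary points $(u,w)$ of $Q$ with
$$\nu=(Au+\lambda Cw,\ \lambda^2Dw)\in N_Q(u,w).$$
We may assume that $(u,w)$ tends to a boundary point $(u_0,w_0)$. Dividing by $\lambda^2$ gives $(0,Dw_0)\in N_Q(u_0,w_0)$. So $Dw_0\in N_{Q''}(w_0)$, and $w_0=0$.

If $Q$ contains the ball of radius $\rho$, then $\rho|\nu|\le\nu\cdot(u,w)$. Since $D$ is nonsingular, there is a constant $c$ with
$$\lambda^2|w|\le c\,(1+\lambda|w|+\lambda^2|w|^2).$$
As $\lambda\to\infty$ and $w\to0$, the last two terms can be absorbed on the left. Thus $\lambda^2|w|$ is bounded, and along a subsequence $\nu$ tends to a vector $(Au_0,\nu'')\in N_Q(u_0,0)$. Then $Au_0\in N_{Q'}(u_0)$, so $u_0=0$. But $0$ is not a boundary point. □

We need two normal forms. The first is essentially Ballantine's (1968).

**Lemma 3.5**

Let $J$ be nonsymmetric, let $\det(-J)>0$, and let $h\cdot Jh<0$ for some $h$. Then $J$ is congruent to an upper triangular matrix with negative diagonal.

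**Proof**

Call $h$ negative if $h\cdot Jh<0$. Take a negative $h$ as the last basis vector, and take the others in $H=\{k\mid h\cdot Jk=0\}$. The matrix becomes block upper triangular, and its restriction $J_H$ to $H$ satisfies $\det(-J_H)>0$. This settles $n=2$. For $n\ge3$ we use induction, and must choose $h$ so that $J_H$ is nonsymmetric and has a negative vector.

The two-form $J_a\ne0$ vanishes on $H$ exactly when its exterior product with $J^\top h$ is zero. As $n\ge3$, this confines $h$ to a proper subspace. The set $\Omega$ of negative $h$ for which $H$ contains a negative vector is open. So it suffices to show that $\Omega\ne\emptyset$.

This is clear if $J_s$ has at least two negative eigenvalues. Otherwise the negative vectors form a set $K\cup-K$, with $K$ an open convex cone. Suppose $\Omega=\emptyset$. By connectedness $h\cdot Jk<0$ on $K\times K$, so $h\cdot Jk\le0$ on its closure.

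If $J_sh=0$, both $h$ and $-h$ lie in the closure of $K$. Then $J^\top h=0$ and $h=0$. Hence $J_s$ is nonsingular and $K$ is a Lorentz cone.

For $h\ne0$ on the boundary of $K$, the functional $k\mapsto h\cdot Jk$ supports $K$ at $h$. So $J^\top h$ is a multiple of $J_sh$, and $h$ is an eigenvector of $J_s^{-1}J_a$. For $n\ge3$, finitely many proper subspaces cannot cover the boundary of $K$. Thus $J_a$ is a multiple of $J_s$, which forces $J_a=0$, a contradiction. □

From now on we identify $R^2$ with $\mathbb C$, so that a complex $q\times q$ matrix is also a real $2q\times2q$ matrix. Then $A\mapsto T^*AT$ is a real congruence.

**Lemma 3.6**

Let $J_s$ be positive semidefinite and $\det(-J)>0$. Then $n=2q$ is even, and a matrix
$$\operatorname{diag}(e^{i\theta_1},\dots,e^{i\theta_q}),\qquad \theta(J)=\theta_1\ge\dots\ge\theta_q\ge0,\tag{3.2}$$
is a limit of matrices congruent to $J$. If $\theta(J)<\pi/2$, it is itself congruent to $J$.

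**Proof**

Since $J+tI$ is nonsingular for all $t\ge0$, we have $\det J>0$, and $n$ is even. If $J_s$ is definite, transform it to $I$, bring $J_a$ to its orthogonal normal form, and rescale each plane. This gives (3.2).

Otherwise take $h\ne0$ with $J_sh=0$, and $k$ with $k\cdot J_ah=1$. Complete $h,k$ to a basis by vectors that are $J_a$-orthogonal to both. Replace $h,k$ by $h/\varepsilon,\varepsilon k$ and let $\varepsilon\to0$. The matrix tends to the direct sum of a quarter turn and a matrix with positive semidefinite symmetric part. The determinant stays fixed, so the latter is nonsingular and induction applies. The quarter turn shows that $\theta(J)=\pi/2$ in this case. □

Call a polygon *$\sigma$-round* if it lies in the unit disc and contains the concentric disc of radius $\sqrt{1-\sigma}$. The inscribed regular $m$-gon is $\sin^2(\pi/m)$-round.

**Lemma 3.7**

A $\sigma$-round polygon isolates every complex number with argument $\varphi\in(0,\pi/2]$ such that $\sin^2\varphi>\sigma$. In particular, the regular $m$-gon does so if $m>\pi/\varphi$.

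**Proof**

A normal vector $\nu\ne0$ at $u$ satisfies $\nu\cdot u\ge\sqrt{1-\sigma}\,|\nu|>|\nu||u|\cos\varphi$. So its angle with $u$ is less than $\varphi$. □

One round polygon can be used to produce a rounder one with few further inequalities.

**Lemma 3.8**

Let $0<2\sigma'\le\sigma\le1/16$, let $\Pi$ be a $\sigma$-round polygon, and let $k=\lceil3\sigma^{1/4}/\sqrt{\sigma'}\rceil$. There are $2k$ linear inequalities in $(\xi,w)\in R^2\times R^2$ such that:

(i) they hold strictly when $\xi\in\Pi$ and $w=0$;

(ii) the set $\Pi'$ of all $w$ for which they hold with some $\xi\in\Pi$ is a $\sigma'$-round polygon.

**Proof**

Put $b=\sigma'/(2\sigma)\le1/4$ and $\Lambda(\xi)=(1-b+b\xi_1,\ \sqrt b\,\xi_2)$. Expanding gives
$$1-|\Lambda(\xi)|^2=b(1-|\xi|^2)+b(1-b)(1-\xi_1)^2.\tag{3.3}$$
Let $\omega_\pm$ be the unit vectors at angles $\pm\pi/(2k)$, and let $K$ be the cone they span. The inequalities are
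$$(e^{2\pi il/k}\omega_\pm)\cdot w\le\omega_\pm\cdot\Lambda(\xi),\qquad l=0,\dots,k-1.$$
Since $k\ge3$, for $\xi\in\Pi$ the right side is at least $\frac12(\cos\frac\pi6-\sin\frac\pi6)>0$. This proves (i).

The set $\Pi'$ is a convex polyhedron, invariant under the reflections in the two edges of $K$. So we need only consider $w\in K$. Such a $w$ is a nonnegative combination of $\omega_\pm$. If it satisfies the inequalities, then $|w|^2\le w\cdot\Lambda(\xi)\le|w|$ by (3.3). Thus $\Pi'$ lies in the unit disc.

Now let $w=\sqrt{1-\sigma'}\,e^{i\alpha}$ with $|\alpha|\le\pi/(2k)$, and put $\xi=\Lambda^{-1}(w)$. The inequalities hold, because $\omega_\pm$ is nearest to $w$ among its $k$ rotations. Furthermore,
$$0\le1-\xi_1\le\frac{\sigma'+\alpha^2/2}{b}=2\sigma+\frac{\sigma\alpha^2}{\sigma'}\le\sqrt\sigma.$$
Hence (3.3) gives $1-|\xi|^2\ge\sigma'/b-\sigma=\sigma$. So $\xi\in\Pi$ and $w\in\Pi'$. By convexity $\Pi'$ contains the required disc. □

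The last construction uses a nonlinear activity. Its supply is not a gradient, and this provides the rotation that a nearly symmetric Jacobian lacks.

**Lemma 3.9**

There is a planar system with one profit function that isolates $1+i\tau$ simultaneously for all $\tau\ge0$.

**Proof**

On the disc $|u|\le2$ take
$$\kappa(u,t)=u_1-(\tfrac14+t/\varepsilon)(3+u_2).$$
With $s=u_1/(3+u_2)$ we find $g=\varepsilon g_0$, where $g_0=(s-\frac14)^+(1,-s)$. The function $g_0$ is Lipschitz and vanishes near $0$. So for small $\varepsilon$,
$$|g(u)|<|u|\le|(1+i\tau)u|\qquad(u\ne0).\tag{3.4}$$

Put $G=\frac12((s-\frac14)^+)^2$. Then $g_0\cdot du=(3+u_2)\,dG$. Integration by parts and Green's theorem give, counterclockwise along the unit circle,
$$\oint g_0\cdot du=-\oint G\,du_2=-\iint_{|u|\le1}\frac{(s-\frac14)^+}{3+u_2}\,du_1du_2<0.$$
Thus $\beta(\alpha)=g_0(e^{i\alpha})\cdot ie^{i\alpha}$ has negative mean. So there is a smooth $2\pi$-periodic function $\rho$ with $\rho'>\beta$ everywhere. The curve $\gamma(\alpha)=(1+\varepsilon\rho(\alpha))e^{i\alpha}$ satisfies
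$$(\gamma-g(\gamma))\cdot\gamma'=\varepsilon(\rho'-\beta)+O(\varepsilon^2).$$
Fix $\varepsilon$ so small that this is positive, (3.4) holds, and $\gamma$ has positive curvature and lies in the disc of radius $2$.

Let $P$ be a polygon inscribed in $\gamma$ with sufficiently dense vertices. By uniform continuity, $(u-g(u))\cdot h>0$ on each closed side, where $h$ is the counterclockwise direction of that side. Also $iu\cdot h>0$ there. Every normal vector at a boundary point $u$ has a nonpositive product with the direction in which the boundary leaves $u$. So $(1+i\tau)u-g(u)\notin N_P(u)$ on the boundary. Interior points $u\neq0$ are excluded by (3.4). □

## 4. The number of activities

We begin with the lower bound, which covers linear activities and increasing returns alike.

**Theorem 4.1**

Let $J$ be nonsingular with $J_s$ positive semidefinite, and consider the economy (3.1) with $r$ sufficiently small. If $m$ activities with nondecreasing returns sustain $p^*$, then $m\,\theta(J)>\pi$. In particular, no such family exists if $J$ is symmetric.

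**Proof**

Write $p(u)\cdot a^j(t)=c_j(t)\,(b_j(t)\cdot u-1)$, where $c_j(t)=-p^*\cdot a^j(t)\ge\psi>0$. For $u\in U$ this profit is nondecreasing in $t$. Let $P=\{u\mid b_j(0)\cdot u\le1\text{ for all }j\}$. A point of $P$ with $|u|=r$ would give a solution with $y=0$. So $P$ lies in the open ball, and $m\ge n+1$.

Suppose $J_s$ is singular. Then $n\ge2$. Also $\theta=\pi/2$, since otherwise the Hermitian inequalities $\pm iJ_a\le\tan\theta\,J_s$ would make $J$ vanish on the kernel of $J_s$. So the claim holds in this case.

Now let $J_s$ be definite, and choose $\lambda>0$ with $b\cdot J^{-1}b\ge\lambda|b|^2$ for all $b$. Consider only the indices $j$ that define facets of $P$. At a point of facet $j$ the profit of activity $j$ is nonnegative at all levels, so $|b_j(t)|\ge1/r$. Put
$$h_j(t)=J^{-1}b_j(t),\qquad u_j(t)=\frac{h_j(t)}{b_j(t)\cdot h_j(t)}.$$
Then $|u_j(t)|\le\|J^{-1}\|r/\lambda$. So $u_j(t)\in U$ if $r$ is small, independently of the activities. At this price activity $j$ breaks even at level $t$.

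By the intermediate value theorem, the equation
$$t\,c_j(t)\,\big(b_j(t)\cdot h_j(t)\big)=\chi(u_j(t))$$
has a root $t_j\ge0$. Write $h_j$ and $u_j$ for the values at $t_j$. The equation says that $f_0(u_j)=t_j\bar a^j(t_j)$. If $u_j$ were in $P$, running only activity $j$, at level $t_j$, would give a second solution by (2.1).

Hence $b_k(0)\cdot u_j>1$ for some facet $k$. By nondecreasing returns, $b_k(t_k)\cdot u_j>1$, which means
$$h_j\cdot J(h_j-h_k)<0.$$
Following $j\mapsto k$ we reach a cycle of some length $L$, $2\le L\le m$. Renumber its vectors $h_0,\dots,h_{L-1}$, with $h_L=h_0$.

The remaining computation is the one behind Asplund's (1970) criterion for cyclic monotonicity. Write $h_l=\sum_{k=0}^{L-1}\zeta^{kl}w_k$ with $\zeta=e^{2\pi i/L}$ and $w_k\in\mathbb C^n$. Then
$$0>\sum_{l=0}^{L-1} h_l\cdot J(h_l-h_{l+1})=L\sum_{k=1}^{L-1}(1-\zeta^k)\,w_k^*Jw_k.$$
We have $|\arg(1-\zeta^k)|\le\pi/2-\pi/L$. If $\theta\le\pi/L$, every term on the right would have nonnegative real part. Therefore $\theta>\pi/L\ge\pi/m$. □

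**Theorem 4.2**

Let $J$ be a nonsingular $n\times n$ matrix. Exactly one of the following cases holds.

(i) Either $\det(-J)<0$, or $J$ is symmetric and not negative definite. Then $\mu(J)=\infty$.

(ii) Case (i) does not hold, and $h\cdot Jh<0$ for some $h$. Then $\mu(J)=n+1$.

(iii) The dimension $n$ is even, $J$ is nonsymmetric, and $J_s$ is positive semidefinite. Then, with $\theta=\theta(J)$,
$$\frac\pi\theta<\mu(J)\le\frac\pi\theta+C_n\theta^{-3/4},$$
where $C_n$ depends only on $n$. For $n=2$ we have $\mu(J)=\lfloor\pi/\theta\rfloor+1$.

**Proof**

The cases are exhaustive and disjoint because $\det J>0$ when $J_s$ is positive semidefinite. We use lemma 3.3(ii) throughout.

(i) Negative index is excluded by lemma 2.4. If $J$ is symmetric with a positive eigenvalue, a maximizer of $u\cdot Ju$ on a polytope $P$ is nonzero and satisfies $Ju\in N_P(u)$.

(ii) Every polytope has at least $n+1$ facets. By lemma 3.5, or by diagonalization in the symmetric case, we may take $J$ upper triangular with negative diagonal. The interval $[-1,1]$ isolates each diagonal entry.

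Suppose that $P'=\{u\mid b^j\cdot u\le1\}$ isolates a leading block. The pyramid
$$\{(u,w)\mid w\ge-1,\ b^j\cdot u\le1-w\text{ for all }j\}$$
has one more facet, section $P'$ and projection $[-1,1]$. Lemma 3.4 and induction give a simplex that isolates $J$.

(iii) The lower bound is theorem 4.1. Let $n=2q$ and let $A$ be the matrix (3.2). By lemma 3.2, $\mu(J)\le\mu(A)$. For $q=1$, lemma 3.7 completes the proof. Let $q\ge2$.

*Step 1: $\mu(A)$ is finite.* We choose a complex basis $t_q,\dots,t_1$, in this order, with $t_l^*At_k=0$ for $l>k$ and with all first coordinates nonzero.

Start with $V=\mathbb C^q$. Suppose that the form $t^*Aw$ is nondegenerate on $V$ and the first coordinate does not vanish identically there. Choose $t\in V$ with nonzero first coordinate. If $\dim V\ge2$, require also that $w\mapsto t^*Aw$ is not a multiple of the first coordinate on $V$; this excludes only a line. As $\theta_1>0$, the number $t^*At$ has argument in $(0,\pi/2]$. The subspace $\{w\in V\mid t^*Aw=0\}$, if nonzero, has the same two properties, and we continue with it.

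In this basis $A$ is upper triangular, and each diagonal entry is isolated by a regular polygon. Lemma 3.4, applied to products, shows that $\mu(A)<\infty$.

By lemma 3.2 and compactness, $\mu$ is bounded on the matrices (3.2) with $\theta_0\le\theta_1\le\pi/2$, for each $\theta_0>0$. So it remains to treat small $\theta$. The implied constants below depend only on $n$.

*Step 2: giving each plane a small share of the angle.* The matrix $A$ is congruent to $I+iD$ with $D=\operatorname{diag}(\tan\theta_k)$. Put $\delta=\theta^{1/4}$, and take a real orthogonal matrix $T$ with first row
$$\big(\sqrt{1-(q-1)\delta},\ \sqrt\delta,\ \dots,\ \sqrt\delta\big).$$
The entries of $H=T^\top DT$ are at most $\tan\theta$ in absolute value, and
$$H_{11}\ge(1-(q-1)\delta)\tan\theta,\qquad H_{kk}\ge\delta\tan\theta\quad(k\ge2).$$

Factor $I+iH=W\Delta L$, with $W$ unit upper triangular, $\Delta$ diagonal and $L$ unit lower triangular. Congruence by $L^{-1}$ gives an upper triangular matrix $B$ with diagonal $\Delta$. The entries of $\Delta$ are ratios of trailing principal minors, so $\Delta_{kk}=1+iH_{kk}+O(\theta^2)$. For small $\theta$ their arguments therefore satisfy
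$$\varphi_1=\theta+O(\theta^{5/4}),\qquad \tfrac12\theta^{5/4}\le\varphi_k\le2\theta\quad(1\le k\le q).$$

*Step 3: the polytope.* Put $\sigma=4\theta^2$ and $\sigma'=\theta^{5/2}/16$. By lemma 3.7, every $\sigma'$-round polygon isolates every $\Delta_{kk}$. We construct polytopes $P_k\subset\mathbb C^k$ such that $P_k$ isolates the leading $k\times k$ block of $B$, and its projection on the last plane is $\lambda_k\Pi_k$, with $\lambda_k>0$ and $\Pi_k$ $\sigma$-round.

For $P_1$ take the inscribed regular polygon with
$$\lfloor\pi/\varphi_1\rfloor+1=\pi/\theta+O(\theta^{-3/4})$$
sides. Given $P_k$, let $Q$ consist of the points $(u,w)$ with $u\in P_k$ that satisfy the inequalities of lemma 3.8, where $\xi$ is the last complex coordinate of $u$ divided by $\lambda_k$. The section of $Q$ at $w=0$ is $P_k$. Its projection on the $w$-plane is $\sigma'$-round, and hence also $\sigma$-round. Lemma 3.4 now gives $P_{k+1}$.

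Each of the $q-1$ steps adds $O(\sigma^{1/4}/\sqrt{\sigma'})=O(\theta^{-3/4})$ facets. So $P_q$ has at most $\pi/\theta+O(\theta^{-3/4})$ facets. □

For example, with three goods and $J=\begin{pmatrix}1&-0.01\\0.01&1\end{pmatrix}$ we have $\mu(J)=315$. The large number is not caused by the continuum of equilibria in (3.1). By lemma 3.3(iii), the economy $f(u)=Ju$ itself needs at least 312 linear activities.

With general activities the angle no longer matters.

**Theorem 4.3**

There is an absolute constant $c$ such that, for every $n$, every $d$ and every regular interior equilibrium $p^*$, the following are equivalent:

(i) $p^*$ has index $+1$;

(ii) some finite family of activities sustains $p^*$;

(iii) $p^*$ is sustained by at most $cn$ activities, all affine in $t$, of which at most $n/2$ are not linear.

**Proof**

Clearly (iii) implies (ii), and (ii) implies (i) by lemma 2.4. Assume (i). In case (ii) of theorem 4.2, $n+1$ linear activities suffice.

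Otherwise $J$ is symmetric or lemma 3.6 applies. A symmetric $J$ of index $+1$ has an even number of positive eigenvalues. In both cases, therefore, some limit of matrices congruent to $J$ is block diagonal, with blocks of three kinds:

- the $1\times1$ block $-1$, isolated by an interval;
- the planar block $i$, isolated by a triangle (lemma 3.7);
- planar blocks $1+i\tau$ with $\tau\ge0$, all isolated by the one system of lemma 3.9.

The product of these systems isolates the block diagonal matrix. It has $O(n)$ inequalities and at most $n/2$ profit functions. By lemma 3.2 it isolates a matrix congruent to $J$, and lemma 3.3(i) gives (iii). □

Finally, we return to the algorithm. Modify a sustaining family by lemma 2.3. Take any starting point with positive activity levels, and choose the $y_j^{\max}$ above these levels and above $Y+1$. Under the nondegeneracy assumption of Hofkes (1988), theorems 4.5 and 4.6 of that paper show that on all sufficiently fine grids the algorithm ends in a fixed compact set. At its end point $v\le2\varepsilon e$, with $\varepsilon\to0$ as the mesh tends to zero. Every limit of end points is thus a solution, so the end points converge to $(p^*,0)$.

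We do not know the true order of the error term in theorem 4.2(iii), nor the least constant in theorem 4.3. The order $n$ in the latter cannot be improved, since the economy (3.1) needs $n+1$ activities of any kind to cut off the sphere $|u|=r$.
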